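# The Tikhonov functional of nonlinear SPECT has one critical point in a reweighted data norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The replacement functional iteration of Ramlau and Teschke is known to find the global minimizer of a Tikhonov functional under a cone condition and a source condition. The cone condition fails for their own application, the joint recovery of activity and attenuation in planar SPECT. We show that a suitable data norm can take the place of both conditions. The norm is equivalent to the $H^{1/2}$ norm of the sinogram and damps frequencies below a cutoff $\lambda$.

Let the attenuation range over any bounded closed convex subset of $H^s_0$, $s>14$. Then, for almost every square integrable activity in the body (in the sense of prevalence) and every sufficiently large $\lambda$, the Tikhonov functional has exactly one critical point, provided the parameter $\alpha$ is small and the noise level satisfies $\delta^2\le\alpha$. The iteration converges to this point from every initial guess, and both unknowns are recovered at a Hölder rate. The cutoff must depend on the activity: for each fixed $\lambda$, an open set of sign-changing activities produces spurious local minimizers on a segment of attenuations.

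## 1 Introduction

In single photon emission computerized tomography (SPECT), an activity $f$ and an attenuation $\mu$ generate the sinogram

$$R(f,\mu)(p,\omega)=\int_{\mathbb R} f(p\omega^\perp+\tau\omega)\,e^{-D\mu(p\omega^\perp+\tau\omega,\,\omega)}\,d\tau,\qquad D\mu(z,\omega)=\int_0^\infty\mu(z+\tau\omega)\,d\tau, \tag{1.1}$$

where $p\in\mathbb R$ and $\omega\in S^1$. If both functions are unknown, this is a nonlinear equation $F(x)=y$ for $x=(f,\mu)$. Following Dicken [1], one approximates its solution from noisy data $y^\delta$ by minimizing

$$J_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2 . \tag{1.2}$$

Since $J_\alpha$ is not convex, a descent method may stop at the wrong point. The general methods of Ramlau [12] and Kokurin [8] avoid this by following a sequence of parameters $\alpha$, and they need source conditions. Ramlau and Teschke [13] instead minimize a sequence of convex replacement functionals. They prove that $J_\alpha$ has only one critical point if a small source condition holds together with

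$$\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\|F(x)-F(\tilde x)\|\quad\text{for all }x,\tilde x, \tag{1.3}$$

and they test the method on SPECT. But (1.3) is false for SPECT in every data norm. For $\tilde x=(f,\mu)$ and $x=(0,\mu+\nu)$, the left side is homogeneous of degree one in $\nu$, while the right side does not depend on $\nu$.

The theory of (1.1) has concentrated on identifiability. Natterer [10] treated point sources, and Solmon [14] constant attenuation. Stefanov [15] proved local uniqueness and Hölder stability under a non-trapping condition, and non-uniqueness for radial pairs. Holman and Richardson [5] and Heikkilä et al. [4] treat piecewise constant or otherwise structured attenuations. We know of no result that excludes spurious critical points of (1.2) for this problem.

In [13] the solution space is changed in order to meet the hypotheses of the theory. This suggests a question about the other space: *can the data space be renormed so that the SPECT functional has only one critical point?*

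We answer this affirmatively for smooth attenuations in a bounded convex set of any size, and for activities with fine structure throughout the body (Theorems 10 and 11). The condition on the activity holds for almost every element of $L^2$, and for arbitrarily small uniform perturbations of any given activity (Proposition 12). The answer does not follow from uniqueness and stability. Those properties are the same for equivalent norms, whereas the absence of spurious minimizers is not (Proposition 13).

The mechanism is the following. Two opposite views see a fine detail of $f$ at the point $z$ with the factors $e^{-D\mu(z,\pm\omega)}$, an observation that also underlies [15]. A change of $f$ can correct both factors by a common multiple, but it cannot correct their ratio. The logarithm of the ratio is *linear* in $\mu$. Hence the high frequency part of the misfit, minimized over $f$, decreases when $\mu$ moves straight towards the true attenuation. The main task is to find one finite cutoff for which this dominates all remainders for every admissible $\mu$.

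Several ideas come from elsewhere. Weighted misfits with good global geometry go back to Klibanov [7]. Symes [17] showed by high frequency asymptotics that the stationary points of a seismic functional are asymptotic global minimizers. We also use the elimination of linear variables [2], the weak quasi-convexity of [3], and the control of quadratic remainders by a stability exponent above $1/2$ [16]. Rough random fields are used to identify symbols in [9].

Section 2 fixes the setting, and Section 3 provides estimates that are uniform in the cutoff. Section 4 contains the central inequality, and Section 5 the main results. Section 6 shows that the assumption on the activity is typical and that the reweighting is needed.

## 2 The scope of the problem

Let $\Omega$ be the unit disk and let the body $G$ be a Lipschitz domain with $\bar G\subset\Omega$. Activities and attenuations are real and are extended by zero. From now on $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\mathbb R^2;\mathbb C)$. For $s>4$ put

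$$X=L^2(\Omega)\times H^s_0(G),\qquad \mathcal D=L^2(\Omega)\times\mathcal M,\qquad \|(f,\mu)\|_*=\|f\|+\|\mu\|_{H^4},$$

where $\mathcal M\subset H_0^s(G)$ is bounded, closed and convex. The true solution $x^\dagger=(f^\dagger,\mu^\dagger)$ satisfies $f^\dagger\in L^2(G)$ and $\mu^\dagger\in\mathcal M$.

For $\xi\ne0$ define $\omega_\xi\in S^1$ by $\omega_\xi^\perp=\xi/|\xi|$. We identify a real sinogram $g$ with the complex function $Ug$ on $\mathbb R^2$ given by

$$\widehat{Ug}(\xi)=\int e^{-i|\xi|p}g(p,\omega_\xi)\,dp .$$

The map $U$ is injective. For $g$ supported in $|p|\le1$, the norm $\|Ug\|$ is equivalent to that of $L^2(S^1;H^{1/2}(\mathbb R))$. We set $F=U\circ R$ and $y=F(x^\dagger)$, and assume $\|y^\delta-y\|\le\delta$.

For $\lambda\ge1$ let $\Lambda$ be the Fourier multiplier $\min\{(1+|\xi|^2)^{1/2},\lambda\}$. The data space $Y_\lambda$ is $L^2(\mathbb R^2;\mathbb C)$, regarded as a real Hilbert space with

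$$\langle u,v\rangle_\lambda=\operatorname{Re}(\Lambda u,\Lambda v).$$

We have $\|u\|\le\|u\|_\lambda\le\min\{\lambda\|u\|,\|u\|_{H^1}\}$. Moreover, $\|u\|_\lambda$ is nondecreasing and $\|u\|_\lambda/\lambda$ is nonincreasing in $\lambda$. For a fixed $\bar x\in X$, the functionals to be studied are

$$J_\alpha(x)=\|y^\delta-F(x)\|_\lambda^2+\alpha\|x-\bar x\|_X^2,$$

$$\tilde J_\alpha(x,a)=J_\alpha(x)+C\|x-a\|_X^2-\|F(x)-F(a)\|_\lambda^2 . \tag{2.1}$$

We call $x\in\mathcal D$ *$\epsilon$-critical* if $J_\alpha'(x)(\tilde x-x)\ge-\epsilon\|\tilde x-x\|_X$ for all $\tilde x\in\mathcal D$, and *critical* if this holds with $\epsilon=0$. Every local minimizer on $\mathcal D$ is critical.

A *symbol* is a function $a(z,\omega)$ in $H^4(\mathbb T^2\times S^1)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Its norm is denoted by $|a|_4$. Symbols form a Banach algebra, and composition with smooth functions preserves bounded sets of real symbols. We write $\check a(z,\omega)=a(z,-\omega)$; the words even and odd refer to $\omega$. Define $T_a$ by

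$$\widehat{T_au}(\xi)=\int e^{-iz\cdot\xi}a(z,\omega_\xi)u(z)\,dz .$$

Fix a smooth cutoff supported in $(-\pi,\pi)^2$ and equal to one on $\Omega$. Let $d_\mu$ be the periodic extension of its product with $D\mu$. Differentiation under the integral gives $|d_\mu|_4\lesssim\|\mu\|_{H^4}$. With $w_\mu=e^{-d_\mu}$ and $A_\mu=T_{w_\mu}|_{L^2(\Omega)}$, we obtain from (1.1)

$$F(f,\mu)=A_\mu f,\qquad F'(f,\mu)(h,\nu)=A_\mu h-T_{w_\mu d_\nu}f . \tag{2.2}$$

We call $f^\dagger$ *textured of order* $\beta>0$ if there is a constant $K_0$ such that

$$\lambda^\beta\|a\|_{L^2(G\times S^1)}\le K_0\big(\|T_af^\dagger\|_\lambda+|a|_4\big)\quad\text{for all real symbols }a\text{ and all }\lambda\ge1 . \tag{2.3}$$

This says quantitatively that $f^\dagger$ fails to be in $H^1$ at every point of $G$ and in every direction. In Sections 4 and 5 we assume:

**(H)** $f^\dagger$ is textured of order $\beta$, and $\theta:=\dfrac{5}{\beta(s-4)}<1$.

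We put $\gamma=1/(1+\theta)$, so that $1/2<\gamma<1$.

## 3 On the proper choice of the data norm

In this section and the next, implied constants may depend on $G,s,\mathcal M$ and $f^\dagger$, but **not on $\lambda$ or on $\mu\in\mathcal M$**. We write $\mathcal O(t)$ for a function whose $\|\cdot\|_\lambda$ norm is $\lesssim t$. Fix a real $\chi\in C_c^\infty(\Omega)$ that equals one on $G$.

**Lemma 1** *Let $a,b$ be symbols and $u,v\in L^2(\mathbb R^2;\mathbb C)$.*

1. *$\|T_au\|_\lambda\lesssim|a|_4\|u\|_\lambda$.*
2. *The operators $T_aT_b-T_{ab}$, $T_a^*-T_{\bar a}$ and $[\chi,T_a]$ map $L^2$ to $H^1$, with norms $\lesssim|a|_4|b|_4$, $|a|_4$ and $|a|_4$, respectively. The first also maps $H^1$ to $H^2$. Here the adjoint is taken in $L^2$.*
3. *If $a,b$ are real, then $\langle T_au,T_bv\rangle_\lambda=\operatorname{Re}(T_{ab}\Lambda u,\Lambda v)+O(|a|_4|b|_4\|u\|_\lambda\|v\|)$.*
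4. *If $a$ and $u$ are real, then $T_au$ is real for even $a$ and purely imaginary for odd $a$.*

*Proof.* Regard $\omega$ as a complex number and expand $a=\sum a_{nl}e^{in\cdot z}\omega^l$. By the Cauchy–Schwarz inequality on $\mathbb Z^3$,

$$\sum(1+|n|+|l|)^2|a_{nl}|\lesssim|a|_4 . \tag{3.1}$$

We have $T_a=\sum a_{nl}B^lE_n$, where $B$ is the unitary Fourier multiplier $\omega_\xi$ and $E_n$ is multiplication by $e^{in\cdot z}$. The multiplier $\Lambda$ is $1$-Lipschitz and at least one. Hence

$$\|E_nu\|_\lambda\le(1+|n|)\|u\|_\lambda,\qquad\|[\Lambda,E_n]u\|\le|n|\|u\|,\qquad\|[\Lambda,E_n]u\|_\lambda\le|n|(1+|n|)\|u\|_\lambda .$$

This proves 1. It also shows that $[\Lambda,T_a]$ has norm $\lesssim|a|_4$ both on $L^2$ and on $Y_\lambda$.

Next, $|\omega_\xi^l-\omega_{\xi-n}^l|\le\min\{2,\,2|l||n|/|\xi|\}$ for all $n\in\mathbb R^2$. So $[E_n,B^l]$ maps $H^j$ to $H^{j+1}$ with norm $\lesssim(1+|l|)(1+|n|)^{1+j}$, for $j=0,1$. Assertion 2 follows from (3.1), from $\chi=(2\pi)^{-2}\int\hat\chi(n)E_n\,dn$, and from

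$$T_aT_b-T_{ab}=\sum a_{nl}b_{n'l'}B^l[E_n,B^{l'}]E_{n'},\qquad T_a^*-T_{\bar a}=\sum\overline{a_{nl}}\,[E_{-n},B^{-l}] .$$

For 3, replacing $\Lambda T_bv$ by $T_b\Lambda v$ causes an error of the stated size. It remains to observe that

$$T_b^*\Lambda T_au-T_{ab}\Lambda u=(T_b^*-T_b)\Lambda T_au+T_b[\Lambda,T_a]u+(T_bT_a-T_{ab})\Lambda u=\mathcal O(|a|_4|b|_4\|u\|_\lambda),$$

and that $|(k,\Lambda v)|\le\|k\|_\lambda\|v\|$ for every $k$. Assertion 4 follows from $\omega_{-\xi}=-\omega_\xi$. ∎

By (2.2) and Lemma 1, $F$ is smooth. On bounded sets its first two derivatives are bounded with respect to the weaker norm $\|\cdot\|_*$. Also, if $a$ and $1/a$ range over a bounded set of symbols, then applying $T_{1/a}$ gives

$$\|u\|_\lambda\lesssim\|T_au\|_\lambda+\|u\| . \tag{3.2}$$

We use one external result, due to Novikov [11]: *if $f$ and $\mu$ are real, Hölder continuous and compactly supported, and $R(f,\mu)=0$, then $f=0$.*

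**Lemma 2** *For $h\in L^2(\Omega)$ and $\mu\in\mathcal M$ we have $\|h\|_\lambda\lesssim\|A_\mu h\|_\lambda$.*

*Proof.* By (3.2) it suffices to prove $\|h\|\lesssim\|A_\mu h\|$. Suppose $\|h_j\|=1$ and $A_{\mu_j}h_j\to0$. Since $s>4$, we may assume $\mu_j\to\mu$ in $H^4$, and then $A_\mu h_j\to0$.

Put $S=I-T_{1/w_\mu}T_{w_\mu}$. Then $h_j-Sh_j\to0$, and $Sh_j$ is bounded in $H^1$. By Rellich's theorem, a subsequence of $h_j$ converges to some $h$ with $\|h\|=1$ and $A_\mu h=0$. From $h=Sh$ we get first $h\in H^1(\mathbb R^2)$ and then $h\in H^2(\mathbb R^2)$. Thus $h$ is Hölder continuous, which contradicts Novikov's theorem. ∎

Fix $\mu$ and abbreviate $A=A_\mu$ and $w=w_\mu$. The range of $A$ is closed. Let $Q$ be the orthogonal projection in $Y_\lambda$ onto its orthogonal complement, and define $A^+$ by $I=AA^++Q$. Then $\|A^+u\|_\lambda\lesssim\|u\|_\lambda$. The next lemma computes both operators up to errors that do not grow with $\lambda$. Put

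$$q=\frac{w\check w^2}{w^2+\check w^2},\qquad a^\circ=\frac{w^2a+\check w^2\check a}{w^2+\check w^2}.$$

**Lemma 3** *For every real symbol $a$,*

$$A^+T_{wa}f^\dagger=T_{a^\circ}f^\dagger+\mathcal O(|a|_4),\qquad QT_{wa}f^\dagger=T_{q(a-\check a)}f^\dagger+\mathcal O(|a|_4).$$

*Proof.* We have $wa=wa^\circ+q(a-\check a)$. Since $a^\circ$ is even, $h=\chi T_{a^\circ}f^\dagger$ is a real element of $L^2(\Omega)$. Put $v=T_{q(a-\check a)}f^\dagger$. From $\chi f^\dagger=f^\dagger$ and Lemma 1(2) we get

$$h=T_{a^\circ}f^\dagger+\mathcal O(|a|_4),\qquad T_{wa}f^\dagger=Ah+v+\mathcal O(|a|_4).$$

The symbol $wq(a-\check a)$ is odd, and $\Lambda$ preserves real functions. Hence Lemma 1(3,4) and Lemma 2 give, for every real $k\in L^2(\Omega)$,

$$|\langle Ak,v\rangle_\lambda|\lesssim|a|_4\|k\|_\lambda\lesssim|a|_4\|Ak\|_\lambda .$$

So $(I-Q)v$ and $A^+v$ are $\mathcal O(|a|_4)$, and both formulas follow. ∎

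## 4 On the elimination of the activity

For $\mu\in\mathcal M$ we use the notation

$$\nu=\mu-\mu^\dagger,\qquad t=\|\nu\|_{H^4},\qquad d=d_\nu,\qquad\sigma=d-\check d,$$

$$f_\mu=A^+y,\qquad r=Af_\mu-y=-Qy,\qquad v=-QT_{wd}f_\mu .$$

Thus $f_\mu$ is the best activity for the attenuation $\mu$, and $r$ is its residual. The number $2\langle r,v\rangle_\lambda$ is the derivative of the exact data misfit at $(f_\mu,\mu)$ in the direction $(0,\nu)$. We want to bound it from below by a multiple of $\|r\|_\lambda^2$.

**Lemma 4** *There are constants $c_1,K_1>0$ such that*

$$\|T_\sigma f^\dagger\|_\lambda+\|v\|_\lambda\le K_1(\|r\|_\lambda+t), \tag{4.1}$$

$$\langle r,v\rangle_\lambda\ge c_1\|r\|_\lambda^2-K_1t^2, \tag{4.2}$$

$$\|r-v\|_\lambda\le K_1\lambda t^2 . \tag{4.3}$$

*Proof.* Since $w_{\mu^\dagger}=we^d$, we have

$$y=Af^\dagger+T_{w(e^d-1)}f^\dagger,\qquad|e^d-1|_4\lesssim t . \tag{4.4}$$

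Introduce the positive even symbols

$$b=(e^d)^\circ,\qquad m=\int_0^1e^{\tau d+(1-\tau)\check d}\,d\tau .$$

Then $e^d-e^{\check d}=m\sigma$. Lemma 3 with $a=e^d-1$ gives

$$f_\mu=T_bf^\dagger+\mathcal O(t),\qquad r=-T_{qm\sigma}f^\dagger+\mathcal O(t).$$

As $t\lesssim1$, it follows that $T_{wd}f_\mu=T_{wdb}f^\dagger+\mathcal O(t)$. Lemma 3 with $a=db$ now gives $v=-T_{qb\sigma}f^\dagger+\mathcal O(t)$. With $u=-T_\sigma f^\dagger$ we arrive at

$$r=T_{qm}u+\mathcal O(t),\qquad v=T_{qb}u+\mathcal O(t),\qquad\|u\|\lesssim t . \tag{4.5}$$

The symbols $qm$, $qb$, $q\sqrt{mb}$ and their reciprocals are uniformly bounded in $|\cdot|_4$. So (3.2) and (4.5) prove (4.1), and they also give $\|r\|_\lambda\lesssim\|u\|_\lambda+t$. Two applications of Lemma 1(3) yield

$$\langle r,v\rangle_\lambda=\|T_{q\sqrt{mb}}\,u\|_\lambda^2+O(t\|u\|_\lambda+t^2).$$

By (3.2) and Young's inequality, the right side is at least $c\|u\|_\lambda^2-O(t^2)$ for some $c>0$. This proves (4.2).

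Finally, (4.4) gives

$$r-v=-QT_{w(e^d-1-d)}f^\dagger+QT_{wd}(f_\mu-f^\dagger),\qquad\|f_\mu-f^\dagger\|_\lambda\lesssim t\|f^\dagger\|_\lambda .$$

Since $|e^d-1-d|_4\lesssim t^2$ and $\|f^\dagger\|_\lambda\le\lambda\|f^\dagger\|$, we obtain (4.3). ∎

Estimate (4.2) is useful when $\|r\|_\lambda$ is much larger than $t$. The texture of $f^\dagger$ tells us from which cutoff on this is the case. Write

$$\rho(\lambda)=\|r\|_\lambda=\min_h\|A_\mu h-y\|_\lambda .$$

As a minimum of functions with this property, $\rho(\lambda)/\lambda$ is nonincreasing.

**Lemma 5** *Let $K_2=\max\{1,\sqrt{2K_1/c_1}\}$. There is $K_3\ge1$ such that, for $\nu\neq0$,*

$$\rho(\lambda)\ge K_2t\quad\text{whenever}\quad\lambda\ge\lambda_\nu:=K_3\big(\|\nu\|_{H^s}/t\big)^\theta .$$

*Consequently,*

$$\rho(\lambda)\ge\lambda t/\lambda_\nu\quad\text{for }1\le\lambda\le\lambda_\nu . \tag{4.6}$$

*Proof.* On $G\times S^1$ we have $\omega\cdot\nabla_z\sigma=-2\nu$. Multiplying by $\nu$ and integrating by parts gives $\|\nu\|^2\lesssim\|\sigma\|_{L^2(G\times S^1)}\|\nu\|_{H^1}$.

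Let $M=\|\nu\|_{H^s}$. Interpolation gives $\|\nu\|_{H^1}\le\|\nu\|^{1-1/s}M^{1/s}$ and $t\le\|\nu\|^{1-4/s}M^{4/s}$. Therefore

$$\|\sigma\|_{L^2(G\times S^1)}\gtrsim M(t/M)^{(s+1)/(s-4)}=t\,(t/M)^{\beta\theta}.$$

Inserting $a=\sigma$ in (2.3) and using (4.1), we find $\lambda^\beta t\,(t/M)^{\beta\theta}\lesssim\rho(\lambda)+t$. For $\lambda\ge\lambda_\nu$ the left side is at least $K_3^\beta t$, so a large $K_3$ gives the first claim. The second follows from the monotonicity of $\rho(\lambda)/\lambda$. ∎

The cutoff $\lambda_\nu$ is unbounded on $\mathcal M$ in general. But it can be large only if $t$ is small, and then (4.3) takes over.

**Proposition 6** *There are $\lambda_0\ge1$ and $c_2>0$ such that, for all $\lambda\ge\lambda_0$ and all $\mu\in\mathcal M$,*

$$\langle r,v\rangle_\lambda\ge c_2\|r\|_\lambda^2,\qquad\|v\|_\lambda\lesssim\|r\|_\lambda .$$

*Proof.* For $\nu=0$ both $r$ and $v$ vanish. Let $\nu\ne0$. If $\lambda\ge\lambda_\nu$, then $t\le\|r\|_\lambda/K_2$. So (4.1) and (4.2) give the claim with the constant $c_1/2$.

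Now let $\lambda_0\le\lambda<\lambda_\nu$. By (4.3) and (4.6),

$$\|r-v\|_\lambda\le K_1t\lambda_\nu\|r\|_\lambda .$$

Let $M_0$ be the diameter of $\mathcal M$. The definition of $\lambda_\nu$ gives $t\le M_0(K_3/\lambda_\nu)^{1/\theta}$. Because $\theta<1$,

$$t\lambda_\nu\le M_0K_3^{1/\theta}\lambda_0^{1-1/\theta}\le\frac1{2K_1}$$

once $\lambda_0$ is large. Then $\|r-v\|_\lambda\le\frac12\|r\|_\lambda$, and the claim holds with the constant $1/2$. ∎

We also need to convert residuals into errors.

**Corollary 7** *For all $x\in\mathcal D$ and $h\in X$,*

$$\|x-x^\dagger\|_*\lesssim\|F(x)-y\|^\gamma\|x-x^\dagger\|_X^{1-\gamma},\qquad\|h\|_*\lesssim\|F'(x^\dagger)h\|^\gamma\|h\|_X^{1-\gamma}.$$

*Proof.* By (4.6) with $\lambda=1$,

$$\|F(x)-y\|\ge\rho(1)\gtrsim t^{1+\theta}\|\nu\|_{H^s}^{-\theta}.$$

This is the required bound for $t$. By Lemma 2 and (4.4), we have $\|f-f^\dagger\|\lesssim\|F(x)-y\|+t$ and $\|F(x)-y\|\lesssim\|x-x^\dagger\|_X$. The first inequality follows.

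For the second, apply the first with $\mathcal M$ replaced by the closed unit ball around $\mu^\dagger$. Take $x=x^\dagger+\tau h$, divide by $\tau$, and let $\tau\downarrow0$. ∎

## 5 Convergence properties of the replacement iteration

We now fix $\lambda\ge\lambda_0$ and let $\alpha,\delta\in[0,1]$. Constants may depend on $\lambda$ and $\bar x$, but not on $\alpha$, $\delta$ or the noise.

**Lemma 8** *There is $K_4$ such that every $\epsilon$-critical point $x$ with $\epsilon\le1$ satisfies*

$$\|F(x)-y\|_\lambda^2\le K_4(\delta^2+\alpha+\epsilon).$$

*Proof.* Let $x=(f,\mu)$. Testing with $\tilde x=(0,\mu)$ gives $\|Af\|_\lambda^2\lesssim\|Af\|_\lambda+\|f\|$. Hence $\|f\|\lesssim1$ by Lemma 2.

Put $e=f-f_\mu$, so that $F(x)-y=r+Ae$ is an orthogonal decomposition. For a constant $K>0$ consider the direction

$$h=(-Ke-A^+T_{wd}f,\,-\nu).$$

The attenuation of $x+h$ is $\mu^\dagger$, so $x+h\in\mathcal D$. Also $\|h\|_X\lesssim1$. By (2.2),

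$$F'(x)h=-KAe+QT_{wd}f=-KAe-v+QT_{wd}e .$$

Lemmas 1 and 2 give $\|QT_{wd}e\|_\lambda\le K'\|Ae\|_\lambda$ for some $K'$. Choose $K=c_2/2+K'^2/(2c_2)$. Proposition 6 then yields

$$\langle F(x)-y,F'(x)h\rangle_\lambda\le-K\|Ae\|_\lambda^2-c_2\|r\|_\lambda^2+K'\|r\|_\lambda\|Ae\|_\lambda\le-\frac{c_2}2\|F(x)-y\|_\lambda^2,$$

and also $\|F'(x)h\|_\lambda\lesssim\|F(x)-y\|_\lambda$. Therefore

$$-\epsilon\|h\|_X\le J_\alpha'(x)h\le-c_2\|F(x)-y\|_\lambda^2+O\big(\delta\|F(x)-y\|_\lambda+\alpha\big).$$

Young's inequality completes the proof. ∎

If $\delta^2\le\alpha$, all $\epsilon$-critical points with $\epsilon\le\alpha$ thus lie in

$$V_\alpha=\{x\in\mathcal D:\ \|F(x)-y\|_\lambda^2\le3K_4\alpha\}.$$

By Lemma 2 these sets are uniformly bounded in $X$. By Corollary 7,

$$\|x-x^\dagger\|_*\lesssim\alpha^{\gamma/2}\quad\text{for }x\in V_\alpha. \tag{5.1}$$

**Lemma 9** *There is $\alpha_0\in(0,1]$ such that, for $0<\alpha\le\alpha_0$, $\delta^2\le\alpha$ and $x,\tilde x\in V_\alpha$,*

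$$J_\alpha(\tilde x)\ge J_\alpha(x)+J_\alpha'(x)(\tilde x-x)+\frac\alpha2\|\tilde x-x\|_X^2 . \tag{5.2}$$

*Proof.* Let $h=\tilde x-x$. As in the proof of Theorem 14 of [13], we expand

$$J_\alpha(\tilde x)-J_\alpha(x)-J_\alpha'(x)h=\|F(\tilde x)-F(x)\|_\lambda^2+\alpha\|h\|_X^2+2\langle F(x)-y^\delta,\,F(\tilde x)-F(x)-F'(x)h\rangle_\lambda .$$

The last term is $O(\alpha^{1/2}\|h\|_*^2)$. By (5.1) we have $\|F(\tilde x)-F(x)-F'(x^\dagger)h\|_\lambda\lesssim\alpha^{\gamma/2}\|h\|_*$. Hence the right side is at least

$$\frac\alpha2\|h\|_X^2+\frac12\Big(\|F'(x^\dagger)h\|_\lambda^2+\alpha\|h\|_X^2\Big)-O\big((\alpha^{1/2}+\alpha^\gamma)\|h\|_*^2\big).$$

By Corollary 7 and the weighted inequality of arithmetic and geometric means, the bracket is $\gtrsim\alpha^{1-\gamma}\|h\|_*^2$. Since $1-\gamma<1/2<\gamma$, it absorbs the error term for small $\alpha$. ∎

**Theorem 10** *Assume (H) and $\lambda\ge\lambda_0$.*

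*(a) For $\alpha=\delta=0$, the only critical point in $\mathcal D$ is $x^\dagger$.*

*(b) For $0<\alpha\le\alpha_0$ and $\delta^2\le\alpha$, the functional $J_\alpha$ has exactly one critical point $x_\alpha^\delta$ in $\mathcal D$. It is the global minimizer, and $\|x_\alpha^\delta-x^\dagger\|_*\lesssim\alpha^{\gamma/2}$. In particular, the choice $\alpha=\delta^2$ gives the rate $O(\delta^\gamma)$.*

*Proof.* Part (a) follows from Lemma 8 and Corollary 7.

For (b), note that minimizing sequences are bounded by Lemma 2. If $x_j\rightharpoonup x$ in $X$, then $\mu_j\to\mu$ in $H^4$, and so $F(x_j)\rightharpoonup F(x)$. Hence a global minimizer exists, and it is critical. Any two critical points lie in $V_\alpha$. Adding (5.2) to the same inequality with the two points exchanged shows that they coincide. The error estimate is (5.1). ∎

We turn to the iteration of [13], with the subproblems posed on a convex set. Let $x_0\in\mathcal D$ be arbitrary and let $\bar J\ge J_\alpha(x_0)$. By Lemma 2 we can choose $P$ such that $\|f\|<P$ for all $(f,\mu)\in\mathcal D$ with $J_\alpha(f,\mu)\le\bar J$. Put

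$$\mathcal D_P=\{(f,\mu)\in\mathcal D:\|f\|\le P\}.$$

Let $L$ be a Lipschitz constant of $F'$ on $\mathcal D_P$, where operator norms are taken from $X$ to $Y_\lambda$. Choose

$$C\ge\max\Big\{2\sup_{\mathcal D_P}\|F'\|^2,\ 2L\bar J^{1/2}\Big\},\qquad x_{k+1}=\arg\min_{x\in\mathcal D_P}\tilde J_\alpha(x,x_k). \tag{5.3}$$

The numbers $\bar J$, $P$ and $C$ can be chosen independently of $\alpha,\delta\in[0,1]$.

**Theorem 11** *Assume (H) and $\lambda\ge\lambda_0$. For every $x_0\in\mathcal D$ the iteration (5.3) is well defined, and*

$$\|x_k-x^\dagger\|_*\lesssim(\delta^2+\alpha+1/k)^{\gamma/2}\qquad(k\ge1), \tag{5.4}$$

*with a constant that also depends on $\bar J$, $P$ and $C$. If $0<\alpha\le\alpha_0$ and $\delta^2\le\alpha$, then $x_k$ converges to the global minimizer $x_\alpha^\delta$ in the norm of $X$, at a linear rate.*

*Proof.* The first step follows [13]. Write $J_k=J_\alpha(x_k)$ and suppose $J_k\le\bar J$. Up to a constant,

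$$\tilde J_\alpha(x,x_k)=-2\langle y^\delta-F(x_k),F(x)\rangle_\lambda+\alpha\|x-\bar x\|_X^2+C\|x-x_k\|_X^2 .$$

The gradient of the first term is $C$-Lipschitz on $\mathcal D_P$, so the functional is strongly convex there. Let $\Pi$ be the metric projection onto $\mathcal D_P$. The minimizer is the fixed point of

$$x\mapsto\Pi\,\frac{F'(x)^*(y^\delta-F(x_k))+\alpha\bar x+Cx_k}{C+\alpha},$$

which is a contraction with constant at most $1/2$. By (2.1) and the choice of $C$,

$$J_{k+1}+\frac C2\|x_{k+1}-x_k\|_X^2\le\tilde J_\alpha(x_{k+1},x_k)\le J_k .$$

By induction all iterates are defined, and the constraint $\|f\|\le P$ is inactive at each of them.

At $x_{k+1}$, the derivative of $\tilde J_\alpha(\cdot,x_k)-J_\alpha$ has norm at most $\epsilon_k:=3C\|x_{k+1}-x_k\|_X$. Hence $x_{k+1}$ is $\epsilon_k$-critical, and

$$\epsilon_k^2\le18C(J_k-J_{k+1}). \tag{5.5}$$

It follows that $J_{k+1}\le K_5(\delta^2+\alpha+\epsilon_k)$ for some $K_5$. For $\epsilon_k\le1$ this is a consequence of Lemma 8, and otherwise of $J_{k+1}\le\bar J$.

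Set $e_k=\max\{0,J_k-K_5(\delta^2+\alpha)\}$. By (5.5), we have $e_{k+1}^2\le K_6(e_k-e_{k+1})$ with $K_6=18CK_5^2$. Induction gives $e_k\le\max\{e_0,2K_6\}/(k+1)$. Thus $\|F(x_k)-y\|_\lambda^2\lesssim\delta^2+\alpha+1/k$, and Corollary 7 proves (5.4).

Now let $0<\alpha\le\alpha_0$ and $\delta^2\le\alpha$, and put $J^*=J_\alpha(x_\alpha^\delta)$. By (5.5) we have $\epsilon_k\to0$, so $x_k\in V_\alpha$ for large $k$. Applying (5.2) with $x=x_{k+1}$ and $\tilde x=x_\alpha^\delta$ gives

$$J_{k+1}-J^*\le\frac{\epsilon_k^2}{2\alpha}\le\frac{9C}{\alpha}(J_k-J_{k+1}).$$

So $J_k-J^*$ eventually decreases by the factor $9C/(9C+\alpha)$ in each step. Finally, (5.2) with $x=x_\alpha^\delta$ gives $\frac\alpha2\|x_k-x_\alpha^\delta\|_X^2\le J_k-J^*$. ∎

Noise in $L^2(\mathbb R\times S^1)$ can be handled by filtering. Suppose that $f^\dagger\in H^\kappa(\mathbb R^2)$ with $0<\kappa<1$, and that the sinogram is known up to an $L^2$ error $\varepsilon$. By (3.1), $y\in H^\kappa$. Apply $U$ to the measured sinogram and discard the frequencies $|\xi|>N$. This gives

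$$\delta\lesssim\varepsilon N^{1/2}+N^{-\kappa},$$

so a suitable $N$ and $\alpha=\delta^2$ lead to the error $O(\varepsilon^{2\kappa\gamma/(2\kappa+1)})$. As $s\to\infty$ with $\beta$ fixed, the exponent tends to $2\kappa/(2\kappa+1)$, the classical exponent for the linear Radon transform.

## 6 Application to typical activities

It remains to show that (H) is typical. Let $\psi_0$ be real, radial, smooth and supported in $|z|<1/2$, and let $\psi=\Delta\psi_0$ be normalized by $\|\psi\|=1$. Put $\psi_{jk}(z)=\psi(2^jz-k)$. Let $I_j$ be the set of $k\in\mathbb Z^2$ with $2^{-j}(k+[-\frac12,\frac12]^2)\subset G$. For $0<\kappa<1$ and independent fair signs $\eta_{jk}$, define

$$\zeta_j=\sum_{k\in I_j}\eta_{jk}\psi_{jk},\qquad\zeta=\sum_{j\ge0}2^{-\kappa j}\zeta_j .$$

The function $\zeta$ is continuous and is bounded by a deterministic constant.

**Proposition 12** *For every $f_0\in L^2(G)$ and $c>0$, the activity $f=f_0+c\zeta$ is almost surely textured of every order $\beta<(1-\kappa)/2$.*

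*Proof.* Consider the random linear functional on symbols

$$\mathcal E_j(b)=(T_bf,\zeta_j)-\frac{c\,2^{-\kappa j}}{2\pi}\int_{G\times S^1}b .$$

We first take $b=e^{in\cdot z}\omega^l$, for which $T_b=B^lE_n$ is unitary. The functions $\psi_{jk}$, $k\in I_j$, are orthogonal with squared norm $4^{-j}$, and $\#I_j\lesssim4^j$. We split $(T_bf,\zeta_j)$ into three parts.

The function $f'=f-c2^{-\kappa j}\zeta_j$ is independent of $\zeta_j$ and has bounded norm. Bessel's inequality gives $\mathbb E|(T_bf',\zeta_j)|^2\lesssim4^{-j}$.

The off-diagonal part of $(T_b\zeta_j,\zeta_j)$ has second moment at most

$$2\sum_{k,k'}|(T_b\psi_{jk},\psi_{jk'})|^2\le2\,\#I_j\,16^{-j}\lesssim4^{-j}.$$

For the diagonal part, $|\hat\psi_{jk}|$ is radial, so $(B^l\psi_{jk},\psi_{jk})=4^{-j}\delta_{l0}$. Freezing $e^{in\cdot z}$ on each square, and using that $\partial G$ is Lipschitz, we get

$$\sum_{k\in I_j}(T_b\psi_{jk},\psi_{jk})=\delta_{l0}\int_Ge^{in\cdot z}\,dz+O\big((1+|n|)2^{-j}\big).$$

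Together these give $\mathbb E|\mathcal E_j(b)|^2\lesssim(1+|n|)^24^{-j}$. Let $W_j$ be the norm of $\mathcal E_j$ as a functional on $H^4$. Summing with the weights $(1+|n|+|l|)^{-8}$ gives $\mathbb EW_j^2\lesssim4^{-j}$. Thus $\sum(1+j)^{-2}4^jW_j^2<\infty$ almost surely, and then $W_j\lesssim(1+j)2^{-j}$ with a random constant.

Now let $a$ be a real symbol and let $2^j\le\lambda<2^{j+1}$. The function $\zeta_j$ is $2^{-j}$ times the divergence of a vector field with bounded $L^2$ norm. Hence

$$\|\Lambda^{-1}\zeta_j\|\le\|\zeta_j\|_{H^{-1}}+\lambda^{-1}\|\zeta_j\|\lesssim2^{-j}.$$

Lemma 1 gives $\|T_{a^2}f\|_\lambda\lesssim|a|_4(\|T_af\|_\lambda+|a|_4)$. Taking $b=a^2$ in $\mathcal E_j$, we conclude that

$$2^{-\kappa j}\|a\|_{L^2(G\times S^1)}^2\lesssim(1+j)2^{-j}\big(\|T_af\|_\lambda+|a|_4\big)^2 .$$

This implies (2.3) for every $\beta<(1-\kappa)/2$. ∎

The law of $\zeta$ has compact support in $L^2(G)$. The functions textured of a given order form a countable union of closed sets. So Proposition 12 says that, for each $\beta<1/2$, this set is prevalent in the sense of [6]. **For $s>14$, Theorems 10 and 11 therefore hold for almost every $f^\dagger\in L^2(G)$ and every $\mu^\dagger\in\mathcal M$.** If $f_0$ is bounded below by a positive constant on $G$ and $c$ is small, the activities $f_0+c\zeta$ are nonnegative.

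Finally we show that no cutoff works for all activities. The case $\lambda=1$ is the unweighted norm.

**Proposition 13** *Let $0\in G$, $s>14$ and $\mu^\dagger=0$. There is $\nu\in C_c^\infty(G)$ with the following property for $\mathcal M=\{\tau\nu:0\le\tau\le1\}$. For each $\lambda\ge1$ there is a nonempty open set of $f^\dagger\in L^2(G)$ for which $J_\alpha$ has a local minimizer with $\tau>1/2$ whenever $\alpha$ and $\delta$ are small enough. For the activities in this set that satisfy (H), and these are dense in it, this minimizer is not global for small $\alpha,\delta$.*

*Proof.* In polar coordinates $(\varrho,\vartheta)$ take $\nu=\nu_0(\varrho)+\nu_1(\varrho)\cos2\vartheta$, where

$$\nu_0=1\text{ and }\nu_1=0\text{ near }0,\qquad\int\nu_1\,\frac{d\varrho}{\varrho}=0,\qquad\int\nu_1\,d\varrho\ne0 .$$

Then $\varphi(\omega)=D\nu(0,\omega)$ is even and not constant. Moreover $\nabla_zD\nu(0,\omega)=-\omega$, because the component along $\omega^\perp$ is $\int\varrho^{-1}\partial_\vartheta\nu\,d\varrho=0$. Hence on $\Omega$, with smooth symbols $b_{ij}$ depending on $\tau$,

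$$w_{\tau\nu}=e^{-\tau\varphi(\omega)}(1+\tau\,z\cdot\omega)+\sum z_iz_jb_{ij} . \tag{6.1}$$

Choose a real nonzero $b_0\in C_c^\infty((1,2))$. For $\varepsilon>0$ and $\tau\in\{0,\frac12,1\}$ define

$$\hat h_\tau(\xi)=\varepsilon\,b_0(\varepsilon|\xi|)\,e^{(\tau-1)\varphi(\omega_\xi)},\qquad\hat u(\xi)=\frac{i\,\varphi'(\omega_\xi)}{\varepsilon|\xi|}\,\hat h_0(\xi),$$

where $\varphi'$ is the angular derivative. Each of these functions has the form $\varepsilon^{-1}H(z/\varepsilon)$ with a fixed nonzero Schwartz function $H$. The $h_\tau$ are real and $u$ is purely imaginary.

Let $\chi_0\in C_c^\infty(G)$ be real and equal to one near $0$. Multiplying these functions by $\chi_0$ causes errors smaller than any power of $\varepsilon$. Take $f^\dagger=\chi_0h_0$, so that $y=f^\dagger$.

In Fourier space the symbol $z\cdot\omega$ acts as $i\omega_\xi\cdot\nabla_\xi$, which is $\pm i|\xi|^{-1}$ times the angular derivative. The last term of (6.1) contributes $O(\varepsilon^2)$. Thus, in $L^2$,

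$$A_{\tau\nu}(\chi_0h_\tau)-y=\pm\varepsilon\,\tau(1-\tau)\,u+O(\varepsilon^2). \tag{6.2}$$

For $\tau=1$, the $L^2$ distance from $y$ to the range of $A_\nu$ is therefore $O(\varepsilon^2)$.

For $\tau=1/2$, write $w=w_{\nu/2}$. By (6.1), $T_wu$ is purely imaginary up to $O(\varepsilon)$. Also $\|u\|_{H^{-1}}\lesssim\varepsilon$. For real $k\in L^2(\Omega)$, Lemma 1(2) and Lemma 2 give

$$|\operatorname{Re}(T_wk,u)|\le|\operatorname{Re}(k,T_wu)|+|((T_w-T_w^*)k,u)|\lesssim\varepsilon\|T_wk\| .$$

So the projection of $u$ onto the range of $A_{\nu/2}$ is $O(\varepsilon)$. By (6.2), the $L^2$ distance from $y$ to this range is $\gtrsim\varepsilon$ for small $\varepsilon$.

Given $\lambda$, the equivalence of norms lets us fix $\varepsilon$ so small that

$$\min_f\|A_\nu f-y\|_\lambda<\min_f\|A_{\nu/2}f-y\|_\lambda .$$

This strict inequality persists in a neighbourhood of $f^\dagger$. For small $\alpha$ and $\delta$ it implies $\inf_fJ_\alpha(f,\nu)<\inf_fJ_\alpha(f,\nu/2)$. A minimizer of $J_\alpha$ subject to $\tau\in[\frac12,1]$, which exists as in Theorem 10, then has $\tau>1/2$. It is therefore a local minimizer on $\mathcal D$.

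The activities satisfying (H) are dense by Proposition 12. For them, (4.6) bounds the residual of this minimizer away from zero, whereas $J_\alpha(x^\dagger)\to0$ as $\alpha,\delta\to0$. ∎

The results have the following limits. The assumption on $\mu$ excludes jumps, and we do not claim that the bound $s>14$ is sharp. The cutoff $\lambda_0$ depends on $\mathcal M$, on $\|f^\dagger\|$ and on the constants in (2.3), and we have not estimated whether it lies within the resolution of a real scanner. The activities constructed in Proposition 13 change sign, and we do not know whether nonnegative examples exist.
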